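# When Is a Linear Filter Asymptotically Optimal for $\ell_\infty$ Norm Error?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An independent and identically distributed (i.i.d.) signal of length $N$ is observed in additive noise, and estimators are compared by their mean $\ell_\infty$ norm error. Tan, Baron, and Dai showed that a Wiener filter is asymptotically optimal for finite Gaussian mixtures in Gaussian noise, and asked for which other inputs a linear filter is optimal. We give a necessary and sufficient condition for every fixed linear filter and every input distribution, over a class of noise distributions that includes the Gaussian. In Gaussian noise of variance $\mu_z$, the filter with gain $\mu/(\mu+\mu_z)$, where $\mu>0$, is asymptotically optimal if and only if both tails of the input equal $\exp(-t^2/(2\mu)+o(t^2))$. We also find the exact asymptotic error when the two tails differ. Finally, for log-concave inputs and noise, we show that the worst-case ratio between the errors of the best linear filter and the best estimator is $1+(\ln\ln N+O(1))/\ln N$.

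**Index Terms.** Estimation theory, large deviations, $\ell_\infty$ norm error, optimal recovery, parallel scalar channels, Wiener filters.

## I. Introduction

### A. Motivation

Linear filters are easy to implement and require little knowledge of the signal, but they are rarely optimal. In Gaussian noise, the minimum mean squared error estimator is linear only for a Gaussian input. The $\ell_\infty$ error, which is the relevant metric when no component may be badly estimated, behaves differently. Tan, Baron, and Dai [1], [2] found that a linear filter is asymptotically optimal for every finite Gaussian mixture. The conclusion of [1] proposes finding more general inputs with this property. The present paper determines all of them.

### B. Problem setting

We study the *parallel scalar channels*
$$\mathbf r=\mathbf x+\mathbf z\in\mathbb R^N,$$
where $\mathbf x$ and $\mathbf z$ are independent. The $x_i$ are i.i.d. with an arbitrary distribution $P$ that is not a point mass, and the $z_i$ are i.i.d. with density $f$. We write $(X,Z,R)$ for a generic component, $p(y)=\int f(y-x)P(dx)$ for the density of $R$, and
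$$G_+(t)=\Pr(X>t),\qquad G_-(t)=\Pr(X<-t),\qquad G=G_++G_-.$$

A *linear filter* with gain $c$ and offset $b$ returns $\widehat x_i=cr_i+b$. Its mean error and the minimum mean error are
$$M_N(c,b)=E\|c\mathbf r+b-\mathbf x\|_\infty,\qquad M_N=\inf_{\widehat{\mathbf x}}E\|\widehat{\mathbf x}(\mathbf r)-\mathbf x\|_\infty .$$
The infimum runs over all measurable functions of the whole vector $\mathbf r$. As in [2], a filter is *asymptotically optimal* if $M_N(c,b)/M_N\to1$.

We call the noise *regular with index $\alpha>1$* if $f$ is bounded, is bounded away from zero on compact sets, and satisfies
$$-\ln f(z)\sim V(|z|)\qquad(|z|\to\infty).$$
Here $V$ is a continuous increasing bijection of $[0,\infty)$ with $V(\lambda t)/V(t)\to\lambda^\alpha$ as $t\to\infty$, for every $\lambda>0$. We put $a_N=V^{-1}(\ln N)$. For Gaussian noise of variance $\mu_z$,
$$\alpha=2,\qquad V(t)=\frac{t^2}{2\mu_z},\qquad a_N=\sqrt{2\mu_z\ln N}.$$
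Finite mixtures of Gaussian densities are also regular, and so are generalized Gaussian densities with exponent above $1$.

### C. Related work

Sherman [3] showed that the Wiener filter is optimal for a broad class of error metrics when the input and the noise are Gaussian. The closest result to ours is the theorem of Tan, Baron, and Dai [1], stated in ratio form and with arbitrary component means in [2]. For a finite Gaussian mixture in Gaussian noise, it says that the Wiener filter of the component with the largest variance is asymptotically optimal. The lower bound applies Sherman's result to that component. It therefore needs an exactly Gaussian part of the input, and it provides no converse.

Converses are known for other metrics. Akyol, Viswanatha, and Rose [4] studied linearity for even powers of the error. For squared error, the characteristic function of the input must be a power of that of the noise. Barnes, Dytso, Liu, and Poor [5] proved that in Gaussian noise only Gaussian inputs have a linear optimal $L^p$ estimator when $1\le p\le2$, whereas infinitely many inputs do when $2<p<\infty$. These results concern exact optimality in a single channel.

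Our proofs use optimal recovery, where the optimality of affine methods on convex sets is due to Smolyak [6] and Sukharev [7]. Donoho [8], [9] connected that theory to minimax estimation, including sup-norm loss, and Foucart and Paouris [10] obtained near-optimality results for log-concave noise. Those works concern worst-case error over a given convex class. Here the set is the limit shape of a rescaled sample, an object studied by Davis, Mulrow, and Resnick [11], and it need not be convex.

### D. Contributions

Our first result, Theorem 1, classifies the asymptotically optimal linear filters for every input and every regular noise. For a gain $c\in(0,1)$, each input tail must equal the noise tail raised to the power $(1-c)/c$, on the logarithmic scale. This contains the theorem of [1], [2], removes its mixture assumption, and adds the converse. In Gaussian noise it also yields a filter that needs no knowledge of the input (Corollary 1).

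The other two results let the coefficients depend on $N$. Theorem 2 gives the exact asymptotic error for unequal tails. Theorem 3 gives the worst-case loss of linear filtering over all log-concave inputs and noise, with the sharp rate and the sharp constant.

Section II reviews the tools. Section III states the results, Section IV gives examples, and Section V concludes. The proofs are in the appendices.

## II. Review of Optimal Recovery and Large Deviations

Suppose that an input $u$ and a noise value $w$ are known only to satisfy $(u,w)\in K$, where $K\subset\mathbb R^2$ is bounded, and that $u+w$ is observed. The smallest worst-case error in recovering $u$, and the worst-case error of a linear filter, are
$$\rho(K)=\tfrac12\sup\{u-u':(u,w),(u',w')\in K,\ u+w=u'+w'\},$$
$$\tau_{c,b}(K)=\sup_{(u,w)\in K}|(1-c)u-cw-b|.$$
Clearly $\rho\le\tau_{c,b}$. For compact $K$ both suprema are attained. By compactness, $\rho(K_j)\downarrow\rho(\bigcap_jK_j)$ for decreasing nonempty compact sets $K_j$.

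**Lemma 1** ([6], [7]). *If $K$ is compact and convex with nonempty interior, then $\tau_{c,b}(K)=\rho(K)$ for some $c,b$.*

*Proof.* Let $J$ be the interior of $\{u+w:(u,w)\in K\}$. For $y\in J$ write $\{u:(u,y-u)\in K\}=[D(y),U(y)]$. Then $U$ is concave, $D$ is convex, and $U-\rho\le D+\rho$. The open convex regions below $U-\rho$ and above $D+\rho$ are separated by a line. The line is not vertical, because both regions project onto $J$. Hence $U(y)-\rho\le cy+b\le D(y)+\rho$ on $J$ for some $c,b$, and the claim follows by continuity. ∎

Random variables $W_n$ satisfy the *large deviation principle* (LDP) with speed $v_n\to\infty$ and good rate function $I\ge0$ if $I$ has compact sublevel sets and, for every Borel set $A$,
$$-\inf_{A^\circ}I\le\liminf_n\frac{\ln\Pr(W_n\in A)}{v_n}\le\limsup_n\frac{\ln\Pr(W_n\in A)}{v_n}\le-\inf_{\bar A}I .$$
We use two standard facts about real random variables [12, Lemma 4.1.23 and Exercise 4.2.7].

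- If $\limsup_nv_n^{-1}\ln\Pr(|W_n|>s)\to-\infty$ as $s\to\infty$, then some subsequence satisfies the LDP with a good rate function.
- If two independent sequences satisfy the LDP with the same speed and good rate functions $I_1,I_2$, then the pair satisfies it with rate function $I_1(u)+I_2(w)$.

## III. Main Results

We begin with filters whose coefficients are fixed, and then let the coefficients depend on $N$.

### A. The inputs for which a fixed linear filter is optimal

To see what to expect, suppose that the input tails behave like $e^{-\gamma V(t)}$. The pairs $(X,Z)\approx(t,-t)$ and $(X,Z)\approx(-t,t)$ give the same output. Both occur in the sample as long as $(1+\gamma)V(t)<\ln N$, and they force an error of about $t$. The filter with gain $1/(1+\gamma)$ meets this bound. The next theorem shows that a gain in $(0,1)$ can be optimal in no other way.

**Theorem 1.** *Let the noise be regular with index $\alpha>1$, let $P$ be any distribution other than a point mass, and fix $c,b\in\mathbb R$.*

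*(a) If $0<c<1$, the filter $c\mathbf r+b$ is asymptotically optimal if and only if*
$$\lim_{t\to\infty}\frac{-\ln G_+(t)}{V(t)}=\lim_{t\to\infty}\frac{-\ln G_-(t)}{V(t)}=\frac{1-c}{c}.\tag{1}$$
*In that case $M_N\sim c^{1/\alpha}a_N$.*

*(b) If $c=1$, the filter is asymptotically optimal if and only if*
$$\Omega(t):=\int\min\{p(y),p(y+t)\}\,dy=e^{-o(V(t))}\qquad(t\to\infty).\tag{2}$$
*In that case $M_N\sim a_N$.*

*(c) If $c=0$ and $P$ has bounded support, the filter is asymptotically optimal if and only if $b$ is the midpoint of the convex hull of the support. If $c=0$ and the support is unbounded, it is asymptotically optimal if and only if*
$$\lim_{t\to\infty}\frac1{V(t)}\ln\frac{\min\{G_+(\lambda t),G_-(\lambda t)\}}{G(t)}=+\infty\quad\text{for every }\lambda\in(0,1).\tag{3}$$

*(d) If $c\notin[0,1]$, the filter is never asymptotically optimal.*

In Gaussian noise, part (a) says that for $0<\mu<\infty$,
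$$\frac{\mu}{\mu+\mu_z}\,\mathbf r\ \text{ is asymptotically optimal}\iff-\ln G_+(t)\sim-\ln G_-(t)\sim\frac{t^2}{2\mu}.$$
The existence of the limits in (1) is part of the conclusion. No density, moment, symmetry, or regularity assumption is placed on $P$.

The proof of Theorem 1 is in Appendix B. For the converse in (a), we pass to a subsequence on which the rescaled input has a rate function, about which we know almost nothing. Optimality for all large $N$ makes the filter solve a one-parameter family of recovery problems. This forces its error to satisfy a differential equation, which determines the rate function. The endpoints $c=0$ and $c=1$ need separate arguments, because a rate function does not capture the relevant events there.

The optimal gain can be estimated from the largest observation. The resulting rule resembles the James–Stein estimator [13], with the $\ell_\infty$ norm in place of the $\ell_2$ norm.

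**Corollary 1.** *In Gaussian noise, the estimator*
$$\widehat{\mathbf x}=\left(1-\frac{2\mu_z\ln N}{\|\mathbf r\|_\infty^2}\right)_+\mathbf r$$
*satisfies $E\|\widehat{\mathbf x}-\mathbf x\|_\infty/M_N\to1$ for every input for which some fixed linear filter with nonzero gain is asymptotically optimal.*

### B. The minimum mean $\ell_\infty$ error for unequal tails

If the two limits in (1) are positive and different, then no fixed filter is optimal. An offset that grows with $N$ restores optimality.

**Theorem 2.** *Let the noise be regular with index $\alpha>1$, and put $\beta=\alpha/(\alpha-1)$. Suppose that $-\ln G_\pm(t)/V(t)\to\theta_\pm\in(0,\infty]$, where at least one limit is finite. Define*
$$h_\pm(c)=\left(c^\beta+(1-c)^\beta\theta_\pm^{1-\beta}\right)^{1/\beta}.$$
*Then*
$$\lim_{N\to\infty}\frac{M_N}{a_N}=\min_{0\le c\le1}\frac{h_+(c)+h_-(c)}2 .$$
*For a minimizing $c$, the filter $c\mathbf r+a_N\,(h_+(c)-h_-(c))/2$ attains this limit.*

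Corollary 1 and Theorem 2 are proved in Appendix C.

### C. The rate of convergence for log-concave distributions

The preceding results give no rate. For log-concave distributions there is a rate that is uniform over both the input and the noise. The noise need not be regular here, so Laplace, exponential, and uniform noise are allowed.

**Theorem 3.** *With the supremum taken over all log-concave input densities and all log-concave noise densities,*
$$\sup\ \frac{\inf_{c,b}M_N(c,b)}{M_N}=1+\frac{\ln\ln N+O(1)}{\ln N}\qquad(N\to\infty).$$
*The ratio has the same expansion when $X$ and $-Z$ are standard exponential.*

Theorem 3 is proved in Appendix D. We apply Lemma 1 to one level set of the joint density, and take the lower bound from a slightly smaller level set. The two levels differ by about $\ln\ln N$, whatever the shape of the density.

## IV. Examples

The noise is Gaussian in the first four examples.

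*1) Gaussian-type tails.* The Wiener filter with gain $\mu/(\mu+\mu_z)$ is asymptotically optimal for a finite Gaussian mixture whose largest variance is $\mu>0$. This is the theorem of [1], [2]. The same filter is asymptotically optimal for:

- any Gaussian scale mixture whose variances have essential supremum $\mu$, even if no component has variance $\mu$;
- any density of the form $\exp(-x^2/(2\mu)+o(x^2))$;
- a uniformly quantized $\mathcal N(0,\mu)$ variable, which has no Gaussian component at all.

*2) Heavy tails.* Suppose that $\Pr(t<X\le t+1)=e^{-o(t^2)}$. Restricting the integral in (2) to $y\in[0,1]$ shows that (2) holds, so $\widehat{\mathbf x}=\mathbf r$ is asymptotically optimal. This covers Laplace and Student inputs, and the sparse Weibull distribution used in the simulations of [1].

*3) Light tails.* A density proportional to $e^{-|x|^k}$ with $k>2$ satisfies (3). To first order, the observations do not reduce the $\ell_\infty$ error.

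*4) Nonnegative sparse signals.* Let $X=0$ with probability $1-s$, and otherwise let $X$ be the absolute value of an $\mathcal N(0,\mu_z)$ variable. Then $\theta_+=1$ and $\theta_-=\infty$, and Theorem 2 gives $M_N\sim a_N/2$. The Wiener filter $\mathbf r/2$ has error asymptotic to $h_+(1/2)a_N=a_N/\sqrt2$, so it loses a factor of $\sqrt2$.

*5) The condition $\alpha>1$ is needed.* Let $f(z)=e^{-|z|}/2$ and let $X$ be standard exponential. Since $\Pr(|X-Z|>t)\le(1+t)e^{-t}$, we have $M_N(1/2,0)\le(1/2+o(1))\ln N$. Now apply Lemma 2 below with $T=(1-\epsilon)\ln N$, $A=[0,1]$, $B=[T,T+1]$, and $g$ a constant multiple of $e^{-T}\mathbf 1_B$. Letting $\epsilon\downarrow0$ gives $M_N\ge(1/2-o(1))\ln N$. Thus $\mathbf r/2$ is asymptotically optimal although (1) fails.

## V. Conclusion

For regular noise, we have determined all pairs of an input distribution and a fixed linear filter for which the filter is asymptotically optimal in $\ell_\infty$ error. For gains in $(0,1)$ the criterion is a match between the tails of the input and those of the noise, and Gaussian mixtures are one instance of it. For log-concave models, the best linear filter is optimal up to a relative error of $(1+o(1))\ln\ln N/\ln N$, which cannot be improved. All of these results concern parallel scalar channels. We do not address the linear mixing systems that are also considered in [1].

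## Appendix A: Reduction to Optimal Recovery

All our lower bounds come from the following product form of Le Cam's two-point argument [14]. It holds for any noise density. Write $p_A(y)=\int_Af(y-x)P(dx)$.

**Lemma 2.** *Let $t>0$, and let $g\ge0$ be measurable with $g(y)\le\int_{|x-a|\ge t}f(y-x)P(dx)$ for all $a$ and $y$. Then every estimator satisfies*
$$\Pr(\|\widehat{\mathbf x}-\mathbf x\|_\infty<t)\le\exp\left(-N\textstyle\int g\right).$$
*The hypothesis holds if $g(y)\le\min\{p_A(y),p_B(y)\}$ for sets $A,B$ at distance at least $2t$. These sets may depend on $y$.*

*Proof.* Given $\mathbf r$, the $x_i$ are independent and $\widehat{\mathbf x}$ is fixed. The conditional probability is therefore at most $\prod_i(1-g(r_i)/p(r_i))$, whose mean is $(1-\int g)^N$. For the last statement, $(a-t,a+t)$ cannot meet both $A$ and $B$. ∎

From here through Appendix C the noise is regular. We record three consequences. For large $t$ we have $V(2t)\ge2V(t)$, and hence $V(\lambda t)\ge\lambda V(t)/2$ for all $\lambda\ge1$.

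**(F1)** As $t\to\infty$, we have $-\ln f(tw)/V(t)\to|w|^\alpha$ uniformly for bounded $w$, and $-\ln\Pr(\pm Z>t)\sim V(t)$.

Indeed, for each $\epsilon>0$ there is a $C$ with $|\ln f(z)+V(|z|)|\le\epsilon V(|z|)+C$ for all $z$. By monotonicity, $V(t|w|)/V(t)\to|w|^\alpha$ locally uniformly. The tail estimate follows by integration, since $\int_0^\infty e^{-\epsilon V}<\infty$.

**(F2)** Suppose that $-\ln\Pr(\pm W>t)/V(t)\to\theta_\pm\in(0,\infty]$ and $t_n\to\infty$. Then $W/t_n$ satisfies the LDP with speed $V(t_n)$. The rate function is $\theta_\pm|u|^\alpha$ for $\pm u>0$, and is $0$ at $0$.

The upper bound follows by enclosing a closed set that omits $0$ in two half-lines. For the lower bound, neighborhoods of $0$ have probability tending to $1$. If $\theta_+<\infty$ and $0<u<u'$, then $\Pr(ut<W\le u't)=e^{-(\theta_+u^\alpha+o(1))V(t)}$, and the negative side is the same.

**(F3)** Suppose that $\Pr(|W|>t)\le e^{-\kappa V(t)}$ for some $\kappa>0$ and all large $t$. Then, for i.i.d. copies $W_i$, the variables $\max_{i\le N}|W_i|/a_N$ are bounded in $L^2$.

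This holds because $\Pr(\max_i|W_i|>\lambda a_N)\le N^{1-\kappa\lambda/2}$ for $\lambda\ge1$ and large $N$.

By (F1), $\|\mathbf z\|_\infty/a_N\to1$ in probability. With (F3) this gives
$$M_N\le M_N(1,0)=E\|\mathbf z\|_\infty\sim a_N.\tag{4}$$

The next lemma applies to inputs that satisfy
$$G(t)\le e^{-\kappa V(t)}\quad\text{for some }\kappa>0\text{ and all large }t.\tag{5}$$

**Lemma 3.** *Assume (5). Let $t_n\to\infty$, and suppose that $X/t_n$ satisfies the LDP with speed $v_n=V(t_n)$ and good rate function $I$. Put*
$$K_L=\{(u,w):I(u)+|w|^\alpha\le L\}.$$
*Let $N=N_n$ satisfy $\ln N/v_n\to L\in(0,\infty)$, and let $0<L'<L$. Then:*

*(i) For each $\epsilon>0$ and $k\in K_{L'}$, with probability tending to $1$, all $N$ points $(x_i,z_i)/t_n$ lie within $\epsilon$ of $K_L$, and one of them lies within $\epsilon$ of $k$.*

*(ii) All limit points of $M_N(c,bt_n)/t_n$ lie in $[\tau_{c,b}(K_{L'}),\tau_{c,b}(K_L)]$.*

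*(iii) All limit points of $M_N/t_n$ lie in $[\rho(K_{L'}),\rho(K_L)]$.*

*Proof.* Since $X/t_n\to0$, we have $I(0)=0$. The sets $K_L$ are thus nonempty and compact. By (F1) and (F2), $(X,Z)/t_n$ satisfies the LDP with good rate function $I(u)+|w|^\alpha$.

(i) Let $O$ be the open $\epsilon$-neighborhood of $K_L$. The infimum of the rate function outside $O$ exceeds $L$, so $N\Pr((X,Z)/t_n\notin O)\to0$. An open ball around $k$ has probability at least $e^{-(L'+o(1))v_n}$, and $N$ times this tends to infinity.

(ii) We have $a_N/t_n\to L^{1/\alpha}$. By (F3), $\|\mathbf x\|_\infty/t_n$ and $\|\mathbf z\|_\infty/t_n$ are bounded in $L^2$. The exceptional event in (i) therefore contributes $o(t_n)$ to the mean error, and (ii) follows.

(iii) For the upper bound, let $\chi(y)$ be the average of the infimum and the supremum of $\{u:(u,y-u)\in O\}$, with $\chi(y)=0$ if this set is empty. The function $\chi$ is bounded, and it is Borel because $O$ is open. The estimator $\widehat x_i=t_n\chi(r_i/t_n)$ has error at most $t_n\rho(O)$ when all the points lie in $O$. Its error is always at most $\|\mathbf x\|_\infty+t_n\sup|\chi|$. Hence $\limsup M_N/t_n\le\rho(O)$, which tends to $\rho(K_L)$ as $\epsilon\downarrow0$.

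For the lower bound, assume $\rho(K_{L'})>0$. Choose $(u,w),(u',w')\in K_{L'}$ with $u+w=u'+w'=y_0$ and $u-u'=2\rho(K_{L'})$. Let $A=t_n(u-\epsilon,u+\epsilon)$ and $B=t_n(u'-\epsilon,u'+\epsilon)$. By (F1) and the LDP, uniformly for $|y/t_n-y_0|<\epsilon$,
$$p_A(y)\ge\exp\left(-v_n\left[I(u)+(|w|+2\epsilon)^\alpha+o(1)\right]\right),$$
and the analogous bound holds for $p_B$. For small $\epsilon$ it follows that $N\int\min\{p_A,p_B\}\to\infty$. Lemma 2 then gives $\liminf M_N/t_n\ge\rho(K_{L'})-\epsilon$. ∎

## Appendix B: Proof of Theorem 1

### A. A rigidity lemma

**Lemma 4.** *Let $I:\mathbb R\to[0,\infty]$ have compact sublevel sets and satisfy $I(0)=0$. Define $K_L$ as in Lemma 3, and let $0<c<1$. If $\tau_{c,0}(K_L)=\rho(K_L)$ for every $L>0$, then*
$$I(u)=\frac{1-c}{c}|u|^\alpha\quad\text{for all }u.$$

*Proof.* Write $\tau(L)=\tau_{c,0}(K_L)$ and $e(u,w)=(1-c)u-cw=u-c(u+w)$. Fix $L$ and put $s=\tau(L)$. Since $(0,L^{1/\alpha})\in K_L$, we have $s\ge cL^{1/\alpha}>0$.

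*Step 1: the extremal pair.* Choose $(u,w),(u',w')\in K_L$ with $u+w=u'+w'$ and $u-u'=2s$. Then $e(u,w)-e(u',w')=2s$, while $|e|\le s$ on $K_L$. So $e(u,w)=s$ and $e(u',w')=-s$.

These points therefore maximize and minimize $e$ on $K_L$. As $c>0$, this forces $w=-\zeta_1$ and $w'=\zeta_2$, where
$$\zeta_1=(L-I(u))^{1/\alpha},\qquad\zeta_2=(L-I(u'))^{1/\alpha}.$$
Moreover $\zeta_1+\zeta_2=w'-w=2s$. In particular $s\le L^{1/\alpha}$.

*Step 2: changing the level.* Keep $u$ or $u'$ fixed, and replace $\zeta_j$ by $(\zeta_j^\alpha+h)^{1/\alpha}$. This gives a point of $K_{L+h}$, so
$$\tau(L+h)\ge s+c\left[(\zeta_j^\alpha+h)^{1/\alpha}-\zeta_j\right],\qquad h>-\zeta_j^\alpha,\quad j=1,2.\tag{6}$$
The bracket is decreasing in $\zeta_j$ when $h>0$, and increasing in $\zeta_j$ when $h<0$. For $h>0$ use the smaller $\zeta_j$, which is at most $s$. For $h<0$ use the larger one, which is at least $s$. In both cases
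$$\tau(L+h)\ge\tau(L)+c\left[(\tau(L)^\alpha+h)^{1/\alpha}-\tau(L)\right],\qquad h>-\tau(L)^\alpha.\tag{7}$$

*Step 3: a differential equation.* Put $D(L)=c/(\alpha\tau(L)^{\alpha-1})$. On a compact subinterval of $(0,\infty)$, the function $\tau$ is bounded above and away from zero. Apply (7) at $L$ with increment $h$, and at $L+h$ with increment $-h$. Uniformly on the subinterval, for small $h>0$,
$$D(L)h-O(h^2)\le\tau(L+h)-\tau(L)\le D(L+h)h+O(h^2).$$
Thus $\tau$ is locally Lipschitz and $D$ is continuous. The same inequalities now show that $\tau$ is differentiable with $\tau'=D$, that is, $(\tau^\alpha)'=c$. Since $\tau(L)^\alpha\le L$, we obtain $\tau(L)^\alpha=cL$.

*Step 4: identifying $I$.* Let $h\downarrow0$ in (6). This gives $\zeta_j>0$ and $s^{1-\alpha}\ge\zeta_j^{1-\alpha}$. Because $\alpha>1$, both $\zeta_j$ are at least $s$, so both equal $s$. The equations $e(u,w)=s$ and $e(u',w')=-s$ now yield $u=s$ and $u'=-s$. Therefore
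$$I(s)=I(-s)=L-s^\alpha=\frac{1-c}{c}s^\alpha .$$
As $L$ varies, $s=(cL)^{1/\alpha}$ takes every positive value. ∎

### B. Parts (a) and (d)

*Sufficiency in (a).* Put $\gamma=(1-c)/c$ and assume (1). Then (5) holds. By (F2), Lemma 3 applies with $N_n=n$, $t_n=a_n$, and $I(u)=\gamma|u|^\alpha$. By convexity, on $K_L$,
$$|(1-c)u-cw|^\alpha\le(1-c)|u|^\alpha+c|w|^\alpha\le cL.$$
With $s=(cL)^{1/\alpha}$, the points $\pm(s,-s)$ lie in $K_L$. Hence $\rho(K_L)=\tau_{c,0}(K_L)=(cL)^{1/\alpha}$. Lemma 3 with $L=1$ and $L'\uparrow1$ gives $M_N\sim M_N(c,0)\sim c^{1/\alpha}a_N$. A fixed offset changes the error by at most $|b|$.

*Consequences of optimality.* Suppose that a filter with gain $c\ne1$ is asymptotically optimal. By (4),
$$|1-c|\,E\|\mathbf x\|_\infty\le M_N(c,b)+|b|+|c|\,E\|\mathbf z\|_\infty=O(a_N).$$
Markov's inequality gives a constant $C$ with $(1-G(Ca_N))^N\ge1/2$ for large $N$. So $G(Ca_N)\le1/N$. Taking $N=\lfloor e^{V(t/C)}\rfloor$ proves (5).

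Let $t_n\to\infty$ be arbitrary. By (5), $\limsup_n\ln G(st_n)/V(t_n)\le-\kappa s^\alpha$ for every $s>0$. Along some subsequence, $X/t_n$ therefore satisfies the LDP with speed $V(t_n)$ and a good rate function $I$.

For each $L>0$, apply Lemma 3 on this subsequence with $N_n=\lceil e^{LV(t_n)}\rceil$. The fixed offset is $o(t_n)$, so optimality gives $\tau_{c,0}(K_{L'})\le\rho(K_L)$ whenever $0<L'<L$. Letting $L\downarrow L'$ and recalling that $\rho\le\tau_{c,0}$, we get
$$\tau_{c,0}(K_L)=\rho(K_L)\quad\text{for every }L>0.\tag{8}$$

*Necessity in (a).* By (8) and Lemma 4, $I(u)=\gamma|u|^\alpha$. The LDP for the half-lines $\pm(1,\infty)$ gives $-\ln G_\pm(t_n)/V(t_n)\to\gamma$ along the subsequence. Every sequence $t_n\to\infty$ has such a subsequence, so (1) holds.

*Part (d).* We always have $\tau_{c,0}(K_L)\ge|c|L^{1/\alpha}$. Also $\rho(K_L)\le L^{1/\alpha}$, because $u-u'=w'-w$ in the definition of $\rho$. This contradicts (8) when $c>1$.

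If $(u,w)\in K_L$, then $(u,0)\in K_L$. For $c<0$ this gives
$$\tau_{c,0}(K_L)\ge(1-c)\max_{K_L}|u|\ge(1-c)\rho(K_L).$$
Since $\tau_{c,0}(K_L)>0$, this again contradicts (8).

### C. Part (b)

By (4), we must show that $M_N\sim a_N$ if and only if (2) holds. Note that
$$\Omega(2t)=\int\min\{p(y-t),p(y+t)\}\,dy.$$

*Sufficiency.* Fix $\delta\in(0,1)$, and put $t=a_N/(1+2\delta)$ and $\pi(y)=P([y-\delta t,y+\delta t])$. Split the integral defining $p(y)$ according to whether $|y-x|\le\delta t$. This gives
$$\Omega(2t)\le(\sup f)\int\min\{\pi(y-t),\pi(y+t)\}\,dy+2\Pr(|Z|>\delta t).$$
By (2) and (F1), the integral on the right is at least $e^{-o(V(t))}$.

The intervals of radius $\delta t$ around $y-t$ and $y+t$ are at distance $2(1-\delta)t$. So Lemma 2 applies with threshold $(1-\delta)t$ and
$$g(y)=\min\{\pi(y-t),\pi(y+t)\}\inf_{|z|\le(1+\delta)t}f(z).$$
By (F1),
$$N\textstyle\int g\ge\exp\left(V(t)\left[(1+2\delta)^\alpha-(1+\delta)^\alpha-o(1)\right]\right)\to\infty.$$
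Hence $\liminf M_N/a_N\ge(1-\delta)/(1+2\delta)$. Now let $\delta\downarrow0$.

*Necessity.* If (2) fails, there are $\eta>0$ and a sequence $t\to\infty$ with $\Omega(2t)\le e^{-\eta V(t)}$. Take $N=\lceil e^{V(t)}\rceil$, so that $a_N\sim t$. Fix $\delta\in(0,1/4)$ with
$$(1-2\delta)^\alpha-(2\delta)^\alpha+\eta>1.$$
Let $\sigma(y)=1$ if $p(y+t)\ge p(y-t)$, and $\sigma(y)=-1$ otherwise. Consider the estimator
$$\widehat x_i=r_i+\delta t\,\sigma(r_i).$$
Its $i$th error is $|\sigma(r_i)z_i+\delta t|$. This is at most $(1-\delta/2)t$ unless $|z_i|>(1+\delta/2)t$ or $|z_i-\sigma(r_i)t|\le2\delta t$. The first event has probability $o(1/N)$ by (F1).

For the second event, let $j=\pm1$ and $|z-jt|\le2\delta t$. By (F1), $f(z)\le\Lambda f(z-jt)$, where
$$\Lambda=\exp\left(-V(t)\left[(1-2\delta)^\alpha-(2\delta)^\alpha-o(1)\right]\right).$$
Therefore
$$\Pr(|Z-\sigma(R)t|\le2\delta t)\le\Lambda\int p(y-\sigma(y)t)\,dy=\Lambda\,\Omega(2t)=o(1/N).$$
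The $\ell_\infty$ error never exceeds $\|\mathbf z\|_\infty+\delta t$. A union bound and (F3) now give $M_N\le(1-\delta/2+o(1))a_N$ along this sequence.

### D. Part (c)

*Bounded support.* Let $[x_-,x_+]$ be the convex hull of the support. Then $M_N(0,b)\to\max\{x_+-b,\,b-x_-\}$. Since $f>0$, Lemma 2 with $A=[x_-,x_-+\epsilon]$ and $B=[x_+-\epsilon,x_+]$ gives $\liminf M_N\ge(x_+-x_-)/2-\epsilon$. Hence $M_N\to(x_+-x_-)/2$, which proves the claim.

From now on the support is unbounded. Then $M_N(0,0)=E\|\mathbf x\|_\infty\to\infty$, so we may take $b=0$.

*Sufficiency.* Let $q=\min\{t\ge0:G(t)\le1/N\}$, which tends to infinity, and fix $\lambda\in(0,1)$. By (3), $\epsilon_N=\sup_{t\ge q}G(t/\lambda)/G(t)\to0$. Hence
$$E\|\mathbf x\|_\infty\le\frac q\lambda+N\int_{q/\lambda}^\infty G\le\frac q\lambda+q\sum_{k\ge1}\lambda^{-k-1}\epsilon_N^k=\frac q\lambda+o(q).$$

Next, $G(\lambda q)>1/N\ge G(q)$. Condition (3) at $t=\lambda q$ shows that $A=(\lambda^2q,q]$ and $B=[-q,-\lambda^2q)$ each have probability at least $e^{2V(q)}/N$ for large $N$. By (F1), $N\min\{p_A(y),p_B(y)\}\to\infty$ uniformly for $|y|\le1$. Lemma 2 gives $M_N\ge(\lambda^2-o(1))q$. Letting $\lambda\uparrow1$ proves optimality.

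*Necessity.* Assume that the zero filter is asymptotically optimal. As shown in Section B of this appendix, (5) holds. Call $t$ *tame* if $\int_t^\infty G\le2tG(t)$.

*Step 1.* Fix $\lambda\in(1/2,1)$. We claim that there is no sequence of tame $t\to\infty$ with Borel rules $\sigma_t:\mathbb R\to\{\pm1\}$ such that
$$\Pr\left(|X|>\lambda t,\ \sigma_t(R)\ne\operatorname{sign}X\right)=o(G(t)).\tag{9}$$
Suppose there is, and take $N=\lceil3/G(t)\rceil$. Then $E\|\mathbf x\|_\infty\le t+N\int_t^\infty G\le9t$. With probability at least $1-e^{-3}-o(1)>0.9$, we have $\|\mathbf x\|_\infty>t$ and also $\sigma_t(r_i)=\operatorname{sign}x_i$ for every $i$ with $|x_i|>\lambda t$.

Put $d=(1-\lambda)t/2$ and $\widehat x_i=d\,\sigma_t(r_i)$. On that event, components with $|x_i|>\lambda t$ have error $|x_i|-d$, and the others have error at most $\lambda t+d=t-d$. So the $\ell_\infty$ error is at most $\|\mathbf x\|_\infty-d$. Off the event it is at most $\|\mathbf x\|_\infty+d$. Thus
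$$M_N\le E\|\mathbf x\|_\infty-0.8d\le\left(1-\frac{0.4(1-\lambda)}9\right)E\|\mathbf x\|_\infty,$$
contrary to optimality.

*Step 2.* Let $\eta=2^{-\alpha-1}$. We claim that for each $\lambda\in(1/2,1)$,
$$G(\lambda t)\ge e^{\eta V(t)}G(t)\quad\text{for all large }t.\tag{10}$$
Suppose that the inequality fails at arbitrarily large points $t_0$. By (5), we can choose $t\ge t_0$ with $t^2G(t)\ge\frac12\sup_{s\ge t_0}s^2G(s)$. Then $G(s)\le2t^2G(t)/s^2$ for all $s\ge t_0$, so $t$ is tame.

If $\lambda t\ge t_0$, then $G(\lambda t)\le8G(t)$. Otherwise $t<2t_0$, and
$$G(\lambda t)\le G(\lambda t_0)<e^{\eta V(t_0)}G(t_0)\le8e^{\eta V(t)}G(t).$$
Take $\sigma_t(y)=\operatorname{sign}y$, with value $1$ at $0$. In both cases the probability in (9) is at most
$$G(\lambda t)\Pr(|Z|\ge\lambda t)\le8G(t)\,e^{-(\lambda^\alpha-\eta-o(1))V(t)}=o(G(t)).$$
This contradicts Step 1 and proves (10).

Now let $\lambda\in(0,1)$, and apply (10) $k$ times with ratio $\lambda^{1/k}$, for a large fixed $k$. This gives $\ln(G(\lambda t)/G(t))\ge k\eta V(\lambda t)$ for large $t$. Since $k$ is arbitrary,
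$$\frac1{V(t)}\ln\frac{G(\lambda t)}{G(t)}\to\infty.\tag{11}$$
In particular $G(3t/2)\le G(t)/3$ for large $t$. Summing a geometric series shows that every large $t$ is tame.

*Step 3.* Fix $\lambda\in(1/2,1)$, and suppose that $G_-(\lambda^2t)<G(t)$ for arbitrarily large $t$. By (11), the rule $\sigma\equiv1$ then satisfies (9) at the tame points $\lambda t$, contrary to Step 1. The rule $\sigma\equiv-1$ treats $G_+$ in the same way. Hence, for large $t$,
$$\min\{G_+(\lambda^3t),G_-(\lambda^3t)\}\ge G(\lambda t).$$
Since $\lambda$ can be arbitrarily close to $1$, this and (11) prove (3). The proof of Theorem 1 is complete. ∎

## Appendix C: Proofs of Corollary 1 and Theorem 2

*Proof of Corollary 1.* Write $\widehat c=(1-a_N^2/\|\mathbf r\|_\infty^2)_+$, and let $c$ be the gain of the optimal filter. By Theorem 1(d), $c\in(0,1]$.

If $c<1$, then (1) holds, and Lemma 3 applies with $N_n=n$, $t_n=a_n$, and $K_L=\{\gamma u^2+w^2\le L\}$, where $\gamma=(1-c)/c$. By Lemma 3(i),
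$$\|\mathbf r\|_\infty/a_N\to\max_{K_1}|u+w|=(1-c)^{-1/2}$$
in probability. So $\widehat c\to c$ in probability, and in $L^2$ because $\widehat c$ is bounded. The Cauchy–Schwarz inequality and (F3) give $E\|(\widehat c-c)\mathbf r\|_\infty=o(a_N)$.

If $c=1$, then (2) holds. Splitting the integral at $y=0$ shows that $\Omega(2t)\le\Pr(|R|>t)$. Hence $\Pr(|R|>sa_N)\ge N^{-o(1)}$ for every fixed $s>0$, and $\|\mathbf r\|_\infty/a_N\to\infty$ in probability. Now
$$\|\widehat c\,\mathbf r-\mathbf r\|_\infty=\min\{\|\mathbf r\|_\infty,\ a_N^2/\|\mathbf r\|_\infty\}\le a_N,$$
so its mean is $o(a_N)$ by bounded convergence.

In both cases $M_N\sim M_N(c,0)\sim\sqrt c\,a_N$, and the corollary follows. ∎

*Proof of Theorem 2.* Condition (5) holds. By (F2), Lemma 3 applies with $N_n=n$, $t_n=a_n$, and $I(u)=\theta_\pm|u|^\alpha$ for $\pm u>0$. Here $K_L=L^{1/\alpha}K_1$, so
$$M_N/a_N\to\rho(K_1),\qquad M_N(c,ba_N)/a_N\to\tau_{c,b}(K_1).$$
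The set $K_1$ is compact and convex with nonempty interior. By Lemma 1, $\rho(K_1)=\min_{c\in\mathbb R}H(c)$, where $H(c)=\min_b\tau_{c,b}(K_1)$ is half the length of the range of $(1-c)u-cw$ on $K_1$.

For $c\in[0,1]$, Hölder's inequality and its equality case show that this range is $[-h_-(c),h_+(c)]$. Thus $H(c)=(h_+(c)+h_-(c))/2$, and the best $b$ is $(h_+(c)-h_-(c))/2$.

For $c>1$, the points $(0,\pm1)$ give $H(c)\ge c>H(1)$. For $c<0$, the points with $w=0$ give $H(c)\ge(1-c)H(0)>H(0)$. So the minimum is attained in $[0,1]$. ∎

## Appendix D: Proof of Theorem 3

### A. Level sets

Write the upper semicontinuous version of the joint density of $(X,Z)$ as $F_0e^{-\varphi}$. Here $\varphi$ is convex and has minimum $0$, attained at a point $k_0$. In this appendix let
$$K_L=\{\varphi\le L\},\qquad m(L)=F_0\operatorname{area}(K_L),\qquad\rho(L)=\rho(K_L).$$
For $L>0$, the set $K_L$ is compact and convex with nonempty interior. For $\lambda\ge1$, convexity of $\varphi$ gives the inclusion below, and the two inequalities follow from it:
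$$K_{\lambda L}\subset k_0+\lambda(K_L-k_0),\qquad m(\lambda L)\le\lambda^2m(L),\qquad\rho(\lambda L)\le\lambda\rho(L).\tag{12}$$
In particular, the nondecreasing function $m$ is continuous on $(0,\infty)$.

By Fubini's theorem, $\int_0^\infty m(\ell)e^{-\ell}d\ell=1$. Since $m(1)\mathbf 1_{\{\ell\ge1\}}\le m(\ell)\le m(1)(1+\ell^2)$, we get $1/3\le m(1)\le e$. Put $\psi(\ell)=m(\ell)e^{-\ell}/\ell^2$. For $\ell\ge1$ and $s\ge0$,
$$\frac{e^{-\ell}}{3\ell^2}\le\psi(\ell)\le e^{1-\ell},\qquad\psi(\ell+s)\le e^{-s}\psi(\ell).\tag{13}$$
Fubini's theorem and (12) also give, for $\ell\ge1$,
$$\Pr(\varphi(X,Z)>\ell)=\int_0^\infty[m(\ell+s)-m(\ell)]e^{-\ell-s}ds\le m(\ell)e^{-\ell}\left(\frac2\ell+\frac2{\ell^2}\right)\le4\ell\psi(\ell).\tag{14}$$

For $N\ge9$, choose $L\ge1$ with $\psi(L)=1/N$. By (13), $L=\ln N+O(\ln\ln N)$, with an absolute implied constant.

### B. An upper bound for linear filters

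Put $L'=L+\ln L\le2L$. By (13) and (14),
$$N\Pr(\varphi(X,Z)>L'+s)\le\frac{4(L'+s)e^{-s}}L\le4(2+s)e^{-s}.$$
Integrating over $s\ge0$ gives $E\,(\max_i\varphi(x_i,z_i)-L')_+\le12$.

By Lemma 1, there is a filter whose error function $e(u,w)=(1-c)u-cw-b$ satisfies $|e|\le\rho(L')$ on $K_{L'}$. By (12), every point of $K_{\lambda L'}$ has the form $\lambda k-(\lambda-1)k_0$ with $k\in K_{L'}$. Since $e$ is affine, $|e|\le(2\lambda-1)\rho(L')$ on $K_{\lambda L'}$. In other words,
$$|e|\le\rho(L')\left(1+\frac{2(\varphi-L')_+}{L'}\right).$$
Taking the maximum over the sample and then the mean, we obtain
$$M_N(c,b)\le\rho(L')\left(1+\frac{24}{L'}\right)\le\rho(L)\,\frac{L+\ln L+24}{L}.\tag{15}$$

### C. A lower bound for all estimators

Choose $k_\pm\in K_L$ with $k_+-k_-=(2\rho(L),-2\rho(L))$. For $\eta\in(0,1)$, put $t=(1-\eta)\rho(L)$ and
$$Q_\pm=(1-\eta)k_\pm+\eta K_L\subset K_L .$$
Let $S_y=\{u:(u,y-u)\in Q_-\}$, and let $|S_y|$ be its length. The corresponding section of $Q_+$ is $S_y+2t$.

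For any $a$, consider the sets $\{u\in S_y:u\le a-t\}$ and $\{u+2t:u\in S_y,\ u>a-t\}$. They are disjoint, lie outside $(a-t,a+t)$, and have total length $|S_y|$. For $u$ in either set, the joint density at $(u,y-u)$ is at least $F_0e^{-L}$. So Lemma 2 applies with $g(y)=F_0e^{-L}|S_y|$, and
$$N\textstyle\int g=N\eta^2m(L)e^{-L}=\eta^2L^2 .$$
Every estimator therefore satisfies $\Pr(\|\widehat{\mathbf x}-\mathbf x\|_\infty<(1-\eta)\rho(L))\le e^{-\eta^2L^2}$ for all $\eta\in(0,1)$. Integrating over $\eta$,
$$M_N\ge\rho(L)\int_0^1\left(1-e^{-\eta^2L^2}\right)d\eta\ge\rho(L)\left(1-\frac1L\right).\tag{16}$$

By (15) and (16), uniformly over all log-concave pairs,
$$\frac{\inf_{c,b}M_N(c,b)}{M_N}\le1+\frac{\ln L+25}{L-1}=1+\frac{\ln\ln N+O(1)}{\ln N}.$$

### D. Sharpness

Let $X=\xi$ and $Z=-\xi'$, where $\xi,\xi'$ are independent standard exponential variables. Then $W=X-\max\{R,0\}=\min\{\xi,\xi'\}$ is exponential with rate $2$. With $t=(\ln N)/4$, the estimator $\widehat x_i=\max\{r_i,0\}+t$ gives
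$$M_N\le t+E\left(\max_iW_i-2t\right)_+\le t+\frac N2e^{-4t}=\frac{\ln N+2}4 .$$

For a linear filter, $M_N(c,b)$ is at least half the mean range of the $N$ variables $(1-c)\xi_i+c\xi_i'$. This mean range is convex in $c$ and invariant under $c\mapsto1-c$, so it is smallest at $c=1/2$. With $T_i=\xi_i+\xi_i'$,
$$\inf_{c,b}M_N(c,b)\ge\tfrac14E\left[\max_iT_i-\min_iT_i\right]\ge\tfrac14\left(E\max_iT_i-2\right).$$

We have $\Pr(T_i>v)=(1+v)e^{-v}$. Put $v_0=\ln N+\ln\ln N$. For $v=v_0-s\ge(\ln N)/2$, it follows that $\Pr(\max_iT_i\le v)\le\exp(-e^s/2)$. For $0\le v<(\ln N)/2$, this probability is at most $e^{-\sqrt N}$. Integrating over $v\in[0,v_0]$ gives $E\max_iT_i\ge v_0-O(1)$. Hence
$$\frac{\inf_{c,b}M_N(c,b)}{M_N}\ge\frac{\ln N+\ln\ln N-O(1)}{\ln N+2}=1+\frac{\ln\ln N-O(1)}{\ln N}.\qquad∎$$
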